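# Mode Collapse and a Feldman–Hájek Dichotomy for the Exact-Linear-Part Discretization of Annealed Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

In infinite dimensions, the components of a Gaussian mixture are often mutually singular. Continuous-time annealed Langevin dynamics (ALD) tolerates this. We ask whether its exact-linear-part (ELP) discretization does. We first show that ELP can delete entire modes, with exact scores, exact initialization, and a step size tending to zero. For asymptotically proportional covariances we compute the limiting output: the mass of every mode failing an explicit variance-ratio test moves to a narrower mode. For power-law spectra, this starts at the step-size scale where Euler–Maruyama becomes unstable. We then characterize dimension-uniform Kullback–Leibler (KL) convergence for finite diagonal mixtures, when the smoothing is at least comparable to the smallest component variance in each coordinate. Convergence holds if and only if the target is absolutely continuous with respect to the Gaussian defining the linear part, and the ratio of smoothing to preconditioner is Hilbert–Schmidt. Otherwise the error diverges for every horizon and mesh. In particular, the preconditioner needs no damping: if any preconditioner works, the identity does.

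## 1 Introduction

Two Gaussian measures on a function space are either equivalent or mutually singular, and multiplying the covariance by a constant already produces singularity [4]. Mixtures with singular components are therefore ordinary multimodal targets. Baldassari, Garnier, Sølna and de Hoop prove a dimension-uniform bound for continuous-time ALD that covers them, and use them in their experiments [2].

The same authors study time discretization in [3]. They show that stability of Euler–Maruyama (EM), together with control of the annealing bias, keeps the initial law at bounded KL distance from the target. Their ELP scheme escapes this restriction by integrating one linear drift exactly, built from the smallest component variance in each coordinate. Their sufficient conditions for ELP, however, imply that all components are equivalent. They also require a rapidly decaying preconditioner. This raises a question:

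*Which mixtures can ELP sample uniformly in dimension, and what does it return when the modes are mutually singular?*

Section 3 shows that ELP can return a different mixture, with some modes missing (Theorem 3.1 and Proposition 3.1). The iterates stay bounded, so no instability signals the failure. Section 4 gives necessary and sufficient conditions for dimension-uniform convergence (Theorems 4.1 and 4.2). The restriction to equivalent components turns out to be necessary, and the decay of the preconditioner does not.

**Related Work.** The closest result is [3, Theorem 4.1], which follows the path-space comparison of Guo, Tao and Chen [8]. We use the same reference process. Other recent finite-dimensional analyses of annealed samplers include [9, 13]. Singularity caused by time discretization is known for Gaussian invariant laws of Euler schemes for SPDEs [5]. Cheng, Fu and Farnia [7] show that Langevin dynamics can take exponentially long to find the narrow components of a mixture. Our failure is different: every mode starts with its correct mass, and the discretization empties the wide ones.

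Our upper bound combines two ideas from the study of SPDEs. One is to control finitely many coordinates and let the others contract [6, 10]. The other is the time-shifted Girsanov method [11, 12], which compares terminal laws even when path laws are singular. A related approach to KL discretization errors is [1]. The additional difficulty here is that the drift is not globally Lipschitz and the coordinates have arbitrarily separated time scales.

## 2 Background

**Setting.** Let $H$ be a Hilbert space with orthonormal basis $(e_j)$, and let
$$\rho_\star=\sum_{i=1}^K w_i\,\mathcal N(m_i,\Sigma_i),\qquad \Sigma_i=\operatorname{Diag}(\sigma_{ij}),$$
with $K<\infty$, $w_i>0$, $m_i\in H$, $\sigma_{ij}>0$ and $\Sigma_i$ trace class. The smoothing spectrum $(\lambda_j)$ is positive and summable. The preconditioner spectrum $(\gamma_j)$ is any positive sequence. Put
$$\sigma_j=\min_i\sigma_{ij},\qquad \overline\sigma_j=\max_i\sigma_{ij},\qquad \overline m_j=\max_i|m_{ij}|,\qquad \theta_j=\gamma_j/\sigma_j .$$

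Let $\rho_\star^d$ be the marginal on the first $d$ coordinates, and let $\kappa_t=1-t/T$. The annealed law $\rho_t^d$ is the same mixture with variances $v_{i,t,j}=\sigma_{ij}+\kappa_t\lambda_j$. Denote its responsibilities by $p_{i,t}$. With $b_{t,j}=\sigma_j+\kappa_t\lambda_j$, its score is
$$\partial_j\log\rho_t^d(x)=-\frac{x_j}{b_{t,j}}+G_{t,j}(x),\qquad 
G_{t,j}(x)=\sum_i p_{i,t}(x)\Big[\Big(\frac1{b_{t,j}}-\frac1{v_{i,t,j}}\Big)x_j+\frac{m_{ij}}{v_{i,t,j}}\Big].$$
If $\sum_j\lambda_j^2/(\gamma_j\sigma_j)<\infty$, continuous-time ALD has KL error $O(1/T)$ uniformly in $d$, whether or not the components are equivalent [2, Theorem 3.1].

**The ELP Scheme.** Fix a mesh $0=t_0<\dots<t_N=T$ with largest step $h$. The scheme starts from $Y_0^d\sim\rho_0^d$ and solves
$$dY_{t,j}=\gamma_j\big(-Y_{t,j}/b_{t,j}+G_{t_n,j}(Y_{t_n})\big)\,dt+\sqrt{2\gamma_j}\,dW_{t,j},\qquad t\in[t_n,t_{n+1}). \tag{1}$$
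We write $\mathcal E_d=\operatorname{KL}(\rho_\star^d\,\|\operatorname{Law}(Y_T^d))$.

## 3 Mode Collapse for Mutually Singular Components

**The Mechanism.** Consider a stiff coordinate, meaning $h\theta_j\gg1$, inside a centered component of variance $v>b$. One step is approximately $Y\mapsto(1-b/v)Y+\mathcal N(0,b)$. The stationary variance of this recursion is $v^2/(2v-b)<v$, so ELP shrinks wide components. In high dimension the responsibilities are decided by the empirical variance of the coordinates. A sample that has shrunk enough is reassigned to a narrower component, and its low-frequency coordinates then travel to that component's mean.

**The Limiting Law.** Assume that, as $j\to\infty$,
$$\frac{\sigma_{ij}}{\sigma_j}\to\tau_i,\qquad \frac{\lambda_j}{\sigma_j}\to\Lambda\in[0,\infty),\qquad \frac{\overline m_j^2}{\sigma_j}\to0,\qquad \theta_j\to\infty, \tag{2}$$
where $1=\tau_1<\dots<\tau_K<\infty$. Define
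$$\Phi(x)=\frac{x}{\log x}-\frac{x}{x-1},\qquad x>1 .$$
This function increases from $1/2$ to $\infty$, because $\Phi(e^y)=\frac{e^y-1-y}{y^2}\cdot\frac{y}{1-e^{-y}}$. Call mode $k$ *persistent* if $k=1$ or
$$\Phi\Big(\frac{\tau_k+\Lambda}{\tau_{k-1}+\Lambda}\Big)>\frac{\tau_k-1}{\tau_k-\tau_{k-1}} . \tag{3}$$
Let $k(i)$ be the largest persistent index not exceeding $i$.

**Theorem 3.1.** *Assume (2), and that the two sides of (3) differ for each $k\ge2$. In dimension $d$, use $N_d$ equal steps of size $h_d$, with $h_d\to0$, $T_d=N_dh_d\to\infty$ and $\log N_d=o(d)$.*

*(a) If $h_d\max_{j\le d}\theta_j\to0$, then $\operatorname{Law}(Y^d_{T_d})\to\rho_\star$ weakly on $H$.*

*(b) If $h_d\min_{\epsilon d\le j\le d}\theta_j\to\infty$ for every $\epsilon\in(0,1)$, then, weakly on $H$,*
$$\operatorname{Law}(Y^d_{T_d})\to\sum_{i=1}^K w_i\,\mathcal N\big(m_{k(i)},\Sigma_{k(i)}\big).$$

The proof is in Appendix A.1. We note three consequences.

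- For $K=2$, the wide mode disappears in case (b) if $(\tau_2+\Lambda)/(1+\Lambda)<x_*$, where $x_*\approx2.32$ solves $\Phi(x_*)=1$. The spectra in [2, Figure 1] have $\tau_2=5/3$ and $\Lambda=0$, so they lie in this range.
- Stronger smoothing makes the collapse worse. For large $\Lambda$ only mode 1 is persistent, and it receives all the mass however small $w_1$ is.
- Suppose that $\theta_j\asymp j^{\nu}$ with $\nu>0$ and that some mode is not persistent. ELP keeps it if $h_d\ll d^{-\nu}$ and loses it if $h_d\gg d^{-\nu}$. This is the scale of the EM stability restriction in [3, Proposition 3.1].

Collapse also occurs when the variance ratio tends to one, provided that the components remain singular.

**Proposition 3.1.** *Let $K=2$, $\sigma_{1j}=\sigma_j$ and $\sigma_{2j}=(1+\delta_j)\sigma_j$, where $\delta_j\to0$ and $\sum_j\delta_j^2=\infty$. Suppose that $\sup_j\lambda_j/\sigma_j<\infty$ and $\sum_j(\theta_j^{-2}+\overline m_j^2/\sigma_j)<\infty$. Then, for every fixed horizon and mesh and every $1\le n\le N$,*
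$$p_{2,t_n}(Y^d_{t_n})\to0\quad\text{in probability as }d\to\infty .$$

Thus a single step removes the second component from the score seen by the sampler. The proof is in Appendix A.2.

## 4 Exact Conditions for Dimension-Uniform Convergence

Define
$$a_j=\max\Big\{\frac{\overline\sigma_j-\sigma_j}{\sigma_j},\ \frac{\overline m_j}{\sqrt{\sigma_j}}\Big\},\qquad \omega(h)=\sum_{j\ge1}a_j^2\min\{1,h\theta_j\},$$
and consider the two conditions
$$\text{(FH)}\quad\sum_j a_j^2<\infty,\qquad\qquad \text{(HS)}\quad\sum_j\frac{\lambda_j^2}{\gamma_j^2}<\infty .$$
By the Feldman–Hájek theorem [4], (FH) is equivalent to $\rho_\star\ll\mathcal N(0,\operatorname{Diag}(\sigma_j))$. It implies that $\omega(h)\to0$ as $h\to0$, for every preconditioner.

**Theorem 4.1.** *Assume (FH) and (HS). There is a constant $C$, depending only on the target and the two spectra, such that for every $T\ge1$ and every mesh,*
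$$\sup_{d\ge1}\mathcal E_d\le C\Big(\frac1T+T\,\omega(h)\Big).$$

The converse holds when the smoothing is non-negligible in every coordinate. This is the regime used in [3] to demonstrate the advantage of ELP over EM.

**Theorem 4.2.** *Suppose that $\inf_j\lambda_j/\sigma_j>0$. The following are equivalent.*

1. *(FH) and (HS) hold.*
2. *For every $\varepsilon>0$, some horizon and mesh give $\sup_d\mathcal E_d\le\varepsilon$.*
3. *Some horizon and mesh give $\liminf_{d\to\infty}\mathcal E_d<\infty$.*

Both theorems are proved in Appendix B.

**The Role of the Preconditioner.** Condition (HS) always holds for $\gamma_j\equiv1$. Damping improves the modulus $\omega$, but convergence does not require it. Take a common covariance, finitely supported means, $\lambda_j\asymp\sigma_j\asymp j^{-a}$ and $\gamma_j\asymp j^{-c}$. The exact admissible range is then $c<a-\frac12$, for every $a>1$. The range in [3, Appendix C] is $\frac{a+1}2<c<a-1$, which is empty unless $a>3$.

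In the setting of Theorem 4.2, the hypotheses of [3, Theorem 4.1] imply (FH), (HS) and $\sum_ja_j^2\theta_j<\infty$. Hence $\omega(h)=O(h)$, and Theorem 4.1 replaces their term $(1+T^2)h$ by $Th$.

**An Example with a Sharp Transition.** Take means $\pm ae_1$, equal weights, $\sigma_{1j}=\lambda_j=j^{-6}$, $\gamma_j=j^{-4}$, $\sigma_{21}=1$, and $\sigma_{2j}=(1+j^{-\beta})j^{-6}$ for $j\ge2$. The case $\beta=6$ is [3, Proposition 4.1], and the conditions there require $\beta>9/2$. By Theorem 4.2, ELP converges uniformly in dimension exactly when $\beta>1/2$. For $0<\beta\le1/2$ it abandons the second mode by Proposition 3.1. For $\beta=0$ it does so in the regime of Theorem 3.1(b). Continuous-time ALD converges for every $\beta\ge0$.

## 5 Discussion and Future Work

EM ties the target to the initial law, and ELP ties it to the Gaussian that defines its linear part. When the smoothing is non-negligible, absolute continuity with respect to that Gaussian is the only condition ELP places on the target. Without it the KL error diverges, and the error can reach the mode weights.

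We have treated finite diagonal mixtures with exact scores. Our results do not address the role of damping under score errors [2], and we do not claim that the rate in Theorem 4.1 is optimal. A characterization when $\inf_j\lambda_j/\sigma_j=0$, and the case of equality in (3), are not settled here.

## A Proofs of Section 3

**Coefficient Notation.** We drop the coordinate index when possible, and abbreviate the time index $t_n$ to $n$. Integrating (1) gives
$$Y_{n+1}=A_n(p_n)Y_n+M_n(p_n)+\xi_n, \tag{4}$$
where $p_n=(p_{n,i})_i$ is the vector of responsibilities at step $n$, the $\xi_{n,j}$ are independent centered Gaussians, and
$$A_n(p)=\phi_n+\psi_n\sum_ip_i\Big(\frac1{b_n}-\frac1{v_{i,n}}\Big),\qquad M_n(p)=\psi_n\sum_i\frac{p_im_i}{v_{i,n}},$$
$$\phi_n=e^{-\int_{t_n}^{t_{n+1}}\gamma/b},\qquad \psi_n=\int_{t_n}^{t_{n+1}}\gamma e^{-\int_s^{t_{n+1}}\gamma/b}ds,\qquad \operatorname{Var}\xi_n=\int_{t_n}^{t_{n+1}}2\gamma e^{-2\int_s^{t_{n+1}}\gamma/b}ds .$$
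Since $b$ decreases,
$$\frac{\psi_n}{1-\phi_n},\ \ \frac{\operatorname{Var}\xi_n}{1-\phi_n^2}\ \in[b_{n+1},b_n]. \tag{5}$$

Set $r=\lambda/(2T\gamma)$. Let $P$ solve $\dot P=2\gamma(1-P/b)$ with $P_0=b_0$, so that $P_{n+1}=\phi_n^2P_n+\operatorname{Var}\xi_n$. We have $P_T-\sigma=\frac\lambda T\int_0^Te^{-2\int_s^T\gamma/b}ds$ and $(P/b)'=\frac{2\gamma}b\big(1-(1-r)P/b\big)$. Therefore
$$\frac{P_T}{\sigma}\ge1+\frac{\lambda}{\sigma+2\gamma T},\qquad\qquad \operatorname{Var}\xi_n\le P_{n+1}\le\frac{b_{n+1}}{1-r}\quad\text{if }r<1. \tag{6}$$

In the variables $z_j=x_j/\sqrt{b_{t,j}}$, we have $p_{i,t}\propto w_ie^{\ell_i}$, where $\ell_i=\sum_{j\le d}\ell_{ij}$ and
$$\ell_{ij}(t,z)=\tfrac12\alpha_{ij}(z_j^2-1)+\beta_{ij}z_j+\zeta_{ij}, \tag{7}$$
$$\alpha=1-\frac bv,\qquad \beta=\frac{\sqrt b\,m}{v},\qquad \zeta=\frac{\alpha+\log(1-\alpha)}2-\frac{m^2}{2v}.$$

### A.1 Proof of Theorem 3.1

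Condition on the initial component $i$, and divide coordinate $j$ by $\sqrt{\sigma_j}$. In these units $\gamma_j=\theta_j\ge c$, the variances $b,v$ lie in $[1,C]$, and the means tend to zero as $j\to\infty$. Let $y_n$ be the rescaled chain. Let $y_n^k$ be the Gaussian chain with the same initial value and noise, but with $p_n$ replaced by the unit mass at $k$. Constants do not depend on $d$, $n$ or $j$.

**Three Estimates.** Put $\eta_n=1-\phi_n\le\min\{1,h\theta\}$. By (5), for every $p$,
$$0\le A_n(p)\le1-c\eta_n,\qquad |M_n(p)|+\operatorname{Var}\xi_n\le C\eta_n .$$
Convexity gives $(A_ny+M_n)^2\le(1-c\eta_n)y^2+C\eta_n$. For all sufficiently small $s>0$, a Gaussian integral then gives, in each coordinate,
$$\mathbb E[e^{sy_{n+1}^2}\mid\mathcal F_n]\le\exp\big(s(1-c\eta_n/2)y_n^2+Cs\eta_n\big).$$
The coordinates are conditionally independent. Iterate backward with $s_n=s_{n+1}(1-c\eta_n/2)$ in each coordinate. The sum $\sum_ns_{n+1}\eta_n$ telescopes, so for every set $J$ of coordinates,
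$$\mathbb E\exp\Big(c\sum_{j\in J}y_{n,j}^2\Big)\le e^{C|J|}. \tag{8}$$
The same bound holds for $y^k$.

Next, subtracting the two recursions and using $0\le A_n\le1$ gives
$$|y_{n,j}-y^k_{n,j}|\le C\sum_{l<n}\eta_{l,j}(1-p_{l,k})(1+|y^k_{l,j}|). \tag{9}$$

Finally, suppose that $x=h\theta_j$ is small. The chain $y^k$ has $A_n=1-x/v_{k,n}+O(x^2)$, $M_n=xm_k/v_{k,n}+O(x^2)$ and $\operatorname{Var}\xi_n=2x+O(x^2)$. At each step, its errors in mean and variance contract by $1-cx$ and receive $O(x^2+h/T)$. Hence
$$|\mathbb Ey^k_{n,j}-m_{kj}|+|\operatorname{Var}y^k_{n,j}-v_{k,n,j}|\le C\big(\mathbf 1_{k\ne i}\,e^{-c\theta_jt_n}+h\theta_j+1/T\big). \tag{10}$$

By (8), $\mathbb EY_{T,j}^2\le C\sigma_j$, so the terminal laws are tight on $H$. It suffices to identify their finite-dimensional limits.

**The Empirical Variance Selects the Component.** From now on, estimates hold simultaneously for all $n\le N_d$, with probability tending to one. The union bounds are valid because $\log N_d=o(d)$. Put
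$$q_n=\|y_n\|^2/d,\qquad \mathsf b=1+\kappa\Lambda,\qquad \mathsf v_k=\tau_k+\kappa\Lambda,\qquad\kappa=\kappa_{t_n}.$$
Let $\epsilon_d\to0$ with $\epsilon_dd\to\infty$. By (8), $q_n\le C$ and $\sum_{j\le\epsilon_dd}y_{n,j}^2=o(d)$. By (2), the log-density of component $k$ at $y_n$ is therefore
$$-\tfrac d2\big(\log(2\pi\mathsf v_k)+q_n/\mathsf v_k+o(1)\big).$$
The leading terms for $k-1$ and $k$ agree when $q_n$ equals
$$Q_k=\frac{\mathsf v_k\mathsf v_{k-1}\log(\mathsf v_k/\mathsf v_{k-1})}{\mathsf v_k-\mathsf v_{k-1}}\in(\mathsf v_{k-1},\mathsf v_k).$$
Set $Q_1=-\infty$ and $Q_{K+1}=\infty$. For fixed $\epsilon>0$, we obtain
$$q_n\ge Q_k+\epsilon\ \Rightarrow\ \sum_{l<k}p_{n,l}\le e^{-cd},\qquad\quad q_n\le Q_{k+1}-\epsilon\ \Rightarrow\ \sum_{l>k}p_{n,l}\le e^{-cd}. \tag{11}$$

**Case (a).** By (10) and Gaussian concentration, $\|y_n^i\|^2/d=\mathsf v_i+o(1)$. Thus at $y_n^i$ the log-density of component $i$ exceeds all others by $cd$. The log-densities have gradients of size $O(\sqrt d)$ nearby, so such a gap persists within unit distance of $y_n^i$. Induction using (9) gives $\|y_n-y_n^i\|\le CN_d\sqrt d\,e^{-cd}\to0$. Now (10) identifies the conditional limit as $\mathcal N(m_i,\Sigma_i)$.

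**Case (b).** Choose $\epsilon_d\to0$ so slowly that $h\min_{\epsilon_dd\le j\le d}\theta_j\to\infty$. On these coordinates $\phi_n=o(1)$, and by (5) both $\psi_n$ and $\operatorname{Var}\xi_n$ equal $\mathsf b+o(1)$. Also $\|M_n\|^2=o(d)$. Conditional Gaussian concentration in (4) gives
$$q_{n+1}=\mathsf b+\Big(\sum_lp_{n,l}\,\mathsf a_l\Big)^2q_n+o(1),\qquad \mathsf a_l=1-\mathsf b/\mathsf v_l . \tag{12}$$
The $\mathsf a_l$ increase with $l$ and are bounded away from one. The fixed point associated with component $l$ is
$$q_l^*=\frac{\mathsf v_l^2}{2\mathsf v_l-\mathsf b}\le\mathsf v_l<Q_{l+1}.$$
For $l\ge2$, rearranging shows that $q_l^*-Q_l$ has the sign of
$$\Phi(\mathsf v_l/\mathsf v_{l-1})-\frac{\tau_l-1}{\tau_l-\tau_{l-1}},$$
which is nonincreasing in $\kappa$. A persistent mode thus has $q_l^*>Q_l$ for all $\kappa\in[0,1]$, and any other mode has $q_l^*<Q_l$ at $\kappa=1$. Choose $\epsilon$ smaller than a quarter of all these gaps and of the gaps $Q_{l+1}-\mathsf v_l$. All these functions of $\kappa$ change by $o(1)$ per step.

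Let $k=k(i)$. We start from $q_0=\mathsf v_i+o(1)\ge q_k^*-\epsilon$. If $q_n\ge q_k^*-\epsilon$, then (11) and (12) give $q_{n+1}\ge q_k^*-\mathsf a_k^2\epsilon-o(1)$. Hence $q_n\ge q_k^*-\epsilon\ge Q_k+\epsilon$ for all $n$.

In the other direction, if $q_n\le Q_{l+1}-\epsilon$, then
$$q_{n+1}\le q_l^*+\mathsf a_l^2(q_n-q_l^*)+o(1).$$
The inequality $q_n\le Q_{l+1}-\epsilon$ is therefore preserved, and after a bounded number of further steps $q_n\le q_l^*+\epsilon$. Start with $l=i$. After boundedly many steps we still have $\kappa=1-o(1)$. If $l$ is not persistent, it follows that $q_n\le Q_l-\epsilon$, and we repeat the argument with $l-1$.

Consequently there is $n_0$, independent of $d$, such that $1-p_{n,k}\le2e^{-cd}$ for all $n\ge n_0$. For fixed $j$, (8) and (9) give
$$y_{N,j}-y^k_{N,j}=O_P(n_0h\theta_j+N_de^{-cd})\to0 .$$
By (10), the conditional limit is $\mathcal N(m_k,\Sigma_k)$. Averaging over $i$ completes the proof. ∎

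### A.2 Proof of Proposition 3.1

Constants may depend on the mesh. Put $u_j=\theta_j^{-1}+\overline m_j/\sqrt{\sigma_j}$, which is square summable, and $S^2=\sum_{j\le d}\delta_j^2\to\infty$. Write
$$Y_{n,j}/\sqrt{b_{n,j}}=g_j+R_j,\qquad g_j=\xi_{n-1,j}/\sqrt{b_{n,j}} .$$
The $g_j$ are independent, centered and independent of $R$. By (6), $\operatorname{Var}g_j\le1+Cu_j$. By (4) and (5), $\mathbb EY_{n-1,j}^2\le C\sigma_j$, $A_{n-1}\le\delta_j+C/\theta_j$ and $|M_{n-1}|\le\overline m_j$. Thus $\|R_j\|_{L^2}\le C(\delta_j+u_j)$.

In (7), $\alpha_{1j}=0$, $\alpha_{2j}\asymp\delta_j$ and $|\beta_{ij}|\le u_j$. Since $\alpha+\log(1-\alpha)\le-\alpha^2/2$, we have $\sum_j(\zeta_{2j}-\zeta_{1j})\le-cS^2+C$. The remaining terms of $\ell_2-\ell_1$ are of smaller order:

- The sum $\sum_j\alpha_{2j}(g_j^2-1)$ has mean at most $CS$ and variance at most $CS^2$.
- The sums $\sum_j\alpha_{2j}g_jR_j$ and $\sum_j\beta_{ij}(g_j+R_j)$ are $O_P(S)$.
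- We have $\mathbb E\sum_j\alpha_{2j}R_j^2\le C+C\sum_{j\le d}\delta_j^3=o(S^2)$.

Hence $\ell_2-\ell_1\to-\infty$ in probability. ∎

## B Proofs of Section 4

### B.1 Proof of Theorem 4.1

We shift the noise of the scheme so that its endpoint coincides with that of an exact reference process. We then bound the energy of the shift.

Write $\|\cdot\|_q$ for the $L^q$ norm. Put $\varepsilon^2=T^{-2}+\omega(h)$, which is bounded. Fix $J$ such that
$$a_j\le\tfrac18\ \text{ and }\ \lambda_j\le\gamma_j\ \text{ for }j>J,\qquad\sum_{j>J}a_j^2\le c_*,$$
where $c_*$ is an absolute constant chosen below. Then $r_j\le1/2$ for $j>J$. All sums are restricted to $j\le d$, and no constant depends on $d$, $T$ or the mesh.

**The Reference Process.** The diffusion with drift $\gamma_j(1+r_j)\partial_j\log\rho_t^d$, noise $\sqrt{2\gamma_j}\,dW_j$ and initial law $\rho_0^d$ has marginals $\rho_t^d$ [3, Appendix B.1]. Divide its coordinates by $\sqrt{b_{t,j}}$. With $\nu_j(t)=\gamma_j/b_{t,j}\le\theta_j$, the result solves
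$$dz_j=\nu_j\big[-z_j+(1+r_j)g_{t,j}(z)\big]dt+\sqrt{2\nu_j}\,dW_j,\qquad g_{t,j}(z)=\sum_ip_{i,t}(z)(\alpha_{ij}z_j+\beta_{ij}). \tag{13}$$
Responsibilities are now written in the rescaled variables. The coefficients in (7) satisfy
$$|\alpha|,|\beta|\le a_j,\qquad|\zeta|\le a_j^2,\qquad|\dot\alpha|,|\dot\beta|\le Ca_j\theta_j,\qquad|\dot\zeta|\le Ca_j^2\theta_j . \tag{14}$$

Under each component of $\rho_t^d$, the $z_{t,j}$ are independent Gaussians with mean $O(a_j)$ and variance $1+O(a_j)$. Thus $\|z_{t,j}\|_q\le C_q$. For deterministic $x_j,x_j'$, the Marcinkiewicz–Zygmund inequality, with Cauchy–Schwarz for the means, gives
$$\Big\|\sum_j\big(x_j(z_{t,j}^2-1)+x_j'z_{t,j}\big)\Big\|_q\le C_q\Big(\sum_j(x_j^2+x_j'^2)\Big)^{1/2}. \tag{15}$$
We will also use that changing each $\ell_i$ by at most $x$ changes the responsibilities by at most $2x$ in $\ell^1$.

**The Defect.** For $t\in[t_n,t_{n+1})$, set
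$$f_j(t)=r_j\big(z_{t,j}-g_{t,j}(z_t)\big)+\sqrt{b_{t,j}/b_{n,j}}\;g_{n,j}(z_n)-g_{t,j}(z_t).$$

**Lemma B.1.** *For $2\le q<\infty$, we have $\sum_j\sup_t\|f_j(t)\|_q^2\le C_q\varepsilon^2$.*

*Proof.* We first show that
$$\|\ell_i(t,z_t)-\ell_i(t_n,z_n)\|_q\le C_q\sqrt{\omega(h)} . \tag{16}$$
For the coordinates with $h\theta_j\ge1$, apply (14) and (15) separately at the two times. For the other coordinates, Itô's formula shows that $\ell_{ij}$ has drift
$$\Big[\big(\tfrac12\dot\alpha-\nu\alpha\big)(z^2-1)+(\dot\beta-\nu\beta)z\Big]+\Big[\dot\zeta+\nu(1+r)(\alpha z+\beta)g\Big]$$
and martingale part $\sqrt{2\nu}(\alpha z+\beta)\,dW$. Sum over these coordinates and integrate from $t_n$ to $t$. By (15), the first bracket contributes at most $C_q(\sum a_j^2h^2\theta_j^2)^{1/2}$. The second contributes at most $C_q\sum a_j^2h\theta_j$. By the Burkholder–Davis–Gundy inequality, the martingale contributes at most $C_q(\sum a_j^2h\theta_j)^{1/2}$. This proves (16).

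Let $\epsilon_j=\min\{1,h\theta_j\}$. By (13), $\|z_{t,j}-z_{n,j}\|_q\le C_q\sqrt{\epsilon_j}$. Also $0\le1-b_{t,j}/b_{n,j}\le C\epsilon_j$. Combining these bounds with (14), (16) and Hölder's inequality gives
$$\|f_j(t)\|_q\le C_q\big(r_j+a_j\sqrt{\epsilon_j}+a_j\sqrt{\omega(h)}\big).$$
Square and sum, using (FH) and (HS). ∎

**The Coupling.** Let $y$ solve the rescaled ELP equation with $y_0=z_0$, driven by $dW_j+\sqrt{\nu_j/2}\,U_j\,dt$. On $[t_n,t_{n+1})$, the difference $E=y-z$ satisfies
$$\dot E_j=\nu_j\big[-(1-r_j)E_j+F_j+U_j\big],\qquad F_j=f_j+\sqrt{b_{t,j}/b_{n,j}}\,\big(g_{n,j}(y_n)-g_{n,j}(z_n)\big).$$
For $j\le J$, take $U_j=-F_j$, so that $E_j\equiv0$. For $j>J$, define
$$\dot D_j=\nu_j[-(1-r_j)D_j+F_j],\quad D_j(0)=0,\qquad\chi_j(t)=e^{-\int_t^T\nu_j},\qquad U_j=-\chi_j(F_j+D_j).$$
This specifies an adapted control recursively over the mesh intervals. Differentiation shows that $E_j=(1-\chi_j)D_j$. In particular $|E_j|\le|D_j|$, and $y_T=z_T$.

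For an adapted process $V$, the law of $W+\int V\,dt$ has relative entropy at most $\frac12\mathbb E\int\|V\|^2dt$ with respect to Wiener measure [6, Theorem A.2]. Apply this conditionally on $z_0$, and push both laws through the solution map of the scheme. Since $y_T=z_T$, we get $\mathcal E_d\le\frac14\sum_j\int_0^T\nu_j\,\mathbb EU_j^2\,dt$. For $j>J$ we have $\int_0^T\nu_j\chi_j^2\le1/2$ and $\sup_t\|D_j\|_2\le2\sup_t\|F_j\|_2$. Hence
$$\mathcal E_d\le C\Big(1+T\max_{j\le J}\theta_j\Big)\sum_j\sup_t\|F_j(t)\|_2^2 . \tag{17}$$
With $\Delta_n=\sum_i|p_{i,t_n}(y_n)-p_{i,t_n}(z_n)|\le2$, we also have
$$|F_j(t)|\le|f_j(t)|+a_j|E_{n,j}|+a_j(1+|z_{n,j}|)\Delta_n . \tag{18}$$

It remains to bound $\Delta_n$. The factor $1+|z_{n,j}|$ is unbounded, so a direct contraction argument is not available. We will iterate (18) and estimate the resulting products.

**Products Along the Reference Path.** Let $\Theta_j(t)=\int_0^t\nu_j$, and for $m<n$ let $u_j(n,m)=\min\{1,\Theta_j(t_n)-\Theta_j(t_m)\}$.

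**Lemma B.2.** *Let $j_1,\dots,j_L>J$ and $n_0>\dots>n_L$. Put $u_l=u_{j_l}(n_{l-1},n_l)$. Let $u_l^+=u_{l'}$, where $l'$ is the first index after $l$ with $j_{l'}=j_l$, and let $u_l^+=1$ if there is none. Then, for an absolute constant $C_1$,*
$$\Big\|\prod_{l=1}^L\big(1+z_{n_{l-1},j_l}^2+z_{n_l,j_l}^2\big)\Big\|_8\le C_1^L\prod_{l=1}^L\frac1{u_l+u_l^+}.$$

*Proof.* Put $s_l=c_0(u_l+u_l^+)$, where $c_0\le1/2$ is a small absolute constant, and define
$$\mu_j=8\sum_{l:\,j_l=j}s_l\big(\delta_{t_{n_{l-1}}}+\delta_{t_{n_l}}\big).$$
Since $1+x\le s_l^{-1}e^{s_lx}$ for $x\ge0$, it suffices to show that $\mathbb E\exp(\sum_j\int z_j^2\,d\mu_j)\le e^{CL}$ with $C$ absolute.

The intervals $[t_{n_l},t_{n_{l-1}}]$ with $j_l=j$ have disjoint interiors. Those meeting a window of $\Theta_j$-length one are consecutive, and all but two lie inside it. Over these intervals, $\sum u_l\le3$ and $\sum u_l^+\le4$. The window thus has $\mu_j$-mass at most $112c_0$. For small $c_0$, it follows that
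$$\pi_j(t):=\int_{[t,T]}e^{-(\Theta_j(s)-\Theta_j(t))/2}\mu_j(ds)\le\tfrac18 .$$

Consider the continuous process
$$Z_t=\exp\sum_{j>J}\Big(\pi_j(t)z_{t,j}^2+\int_{[0,t)}z_j^2\,d\mu_j-3\int_0^t\pi_j\nu_j\Big).$$
For $j>J$ we have $|(1+r_j)g_{t,j}|\le(1+|z_j|)/4$. By Itô's formula, coordinate $j$ contributes to the drift of $dZ_t/Z_t$ at most
$$\nu_j\pi_j\Big(\tfrac12z_j^2-2z_j^2+\tfrac12|z_j|(1+|z_j|)+2+4\pi_jz_j^2-3\Big)\le0 .$$
So $Z$ is a supermartingale. Conditioning on the initial component gives $\mathbb EZ_0\le\exp(C\sum_j\pi_j(0))$. Finally, $\pi_j(0)$ and $\frac12\int_0^T\pi_j\nu_j$ are both at most the mass of $\mu_j$, and these masses sum to at most $16L$. The bound follows from $\mathbb EZ_T\le\mathbb EZ_0$. ∎

**Lemma B.3.** *If $c_*$ is small enough, then $\max_n\|\Delta_n\|_4\le C\varepsilon$.*

*Proof.* For $j>J$, define strictly lower triangular matrices by
$$k_j(n,m)=\int_{t_m}^{t_{m+1}}\nu_j(s)e^{-(\Theta_j(t_n)-\Theta_j(s))/2}ds\quad(m<n),\qquad R_j=\sum_{l\ge0}a_j^lk_j^{l+1}.$$
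The row sums of $k_j$ are at most $2$. For any nonincreasing $\Psi\ge0$ on $(0,1]$,
$$\sum_mk_j(n,m)\Psi(u_j(n,m))\le\int_0^\infty e^{-x/2}\Psi(x\wedge1)\,dx\le3\int_0^1\Psi .$$
Further backward steps only increase $u_j(n,m)$, and $2a_j\le1/4$. Therefore
$$\sum_mR_j(n,m)\Psi(u_j(n,m))\le4\int_0^1\Psi . \tag{19}$$

Insert (18) into the integral formula for $D_j$, and iterate the term containing $E_j$. This gives
$$|E_{n,j}|\le\tilde f_{n,j}+a_j\sum_{m<n}R_j(n,m)(1+|z_{m,j}|)\Delta_m,$$
where $\tilde f_{n,j}\ge0$ and $\|\tilde f_{n,j}\|_q\le3\sup_t\|f_j(t)\|_q$. By (7),
$$\Delta_n\le\sum_{j>J}a_j\big(2(1+|z_{n,j}|)|E_{n,j}|+E_{n,j}^2\big).$$
Combine the last two displays. For the square, use Cauchy–Schwarz, (19) with $\Psi=1$, and $\Delta_m^2\le2\Delta_m$. For an absolute constant $C_2$, we obtain
$$\Delta_n\le\eta_n+C_2\sum_{j>J}a_j^2\sum_{m<n}R_j(n,m)(1+z_{n,j}^2+z_{m,j}^2)\Delta_m, \tag{20}$$
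where $\eta_n=2\sum_{j>J}a_j\big((1+|z_{n,j}|)\tilde f_{n,j}+\tilde f_{n,j}^2\big)$. By Lemma B.1 with $q=16$, $\|\eta_n\|_8\le C\varepsilon$.

Iterate (20). The expansion is finite because the time index decreases. In a term of order $L$, fix $j_1,\dots,j_L$ and apply Hölder's inequality and Lemma B.2. The resulting bound is nonincreasing in each $u_l$. We may therefore use (19) to sum over $n_L$, then over $n_{L-1}$, and so on. This produces the factor
$$(4C_1)^L\int_{[0,1]^L}\prod_{l=1}^L\frac{du_l}{u_l+u_l^+}\le(4\pi C_1)^L .$$
Indeed, the integral factors into one chain for each distinct coordinate. A chain of length $l$ contributes at most $\pi^{l-1}$, because the kernel $1/(x+y)$ has norm $\pi$ on $L^2(0,\infty)$ by Hilbert's inequality. Hence
$$\|\Delta_n\|_4\le C\varepsilon\sum_{L\ge0}(4\pi C_1C_2c_*)^L .$$
Take $c_*=(8\pi C_1C_2)^{-1}$. ∎

**Conclusion.** We have $E_j=0$ for $j\le J$, and $a_j\|E_{n,j}\|_2\le\frac14\sup_t\|F_j\|_2$ for $j>J$. By (18) and Lemma B.3,
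$$\sup_t\|F_j\|_2\le C\big(\sup_t\|f_j\|_2+a_j\varepsilon\big).$$
Lemma B.1 and (17) now give $\mathcal E_d\le CT\varepsilon^2=C(1/T+T\omega(h))$. ∎

### B.2 Proof of Theorem 4.2

Theorem 4.1 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Fix a horizon and mesh as in statement 3. Constants may now depend on them.

**Freezing the Responsibilities.** Condition on the initial component. For a deterministic sequence $\mathbf p=(p_0,\dots,p_{N-1})$ of probability vectors, let $Y_n(\mathbf p)$ solve (4). Its coordinates are independent Gaussians whose laws do not depend on $d$. The true output is $Y_N(\mathbf p)$ evaluated at a random $\mathbf p$. The next lemma shows that this random choice cannot hide a bias shared by all $\mathbf p$.

**Lemma B.4.** *Let $c_j\ge0$ satisfy $\sum_jc_j^2=\infty$. Let $L_j$ be intervals, either all bounded or all right half-lines, and let $i_j$ be component indices. Suppose that, whenever $c_j>0$,*
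$$\mathcal N(m_{i_jj},\sigma_{i_jj})(L_j)\ge\mathbb P\big(Y_{N,j}(\mathbf p)\in L_j\big)+c_j$$
*for all $\mathbf p$ and all initial components. Then $\mathcal E_d\to\infty$.*

*Proof.* Since $K<\infty$, we may set some $c_j$ to zero and assume that $i_j=i$ is constant. Put $s_d^2=\sum_{j\le d}c_j^2$. Recursion (4) is affine in $p_n$, so
$$Y_N(\mathbf p)=\sum_{\mathbf k\in\{1,\dots,K\}^N}\Big(\prod_np_{n,k_n}\Big)Y_N(\mathbf k),$$
where $\mathbf k$ also denotes the corresponding sequence of unit masses. Let $X_j$ be the vector consisting of $(Y_{N,j}(\mathbf k))_{\mathbf k}$ and the finite endpoints of $L_j$. The $X_j$ are independent. The event $\{Y_{N,j}(\mathbf p)\in L_j\}$ says that $X_j$ lies in an intersection of at most two half-spaces determined by $\mathbf p$. These sets have VC dimension bounded in terms of $K$ and $N$.

The $L^2$ covering numbers of a VC class are polynomial, uniformly over probability measures [14, Theorem 2.6.4]. Apply this to $s_d^{-2}\sum_jc_j^2\delta_{X_j}$. Symmetrization and Dudley's entropy bound [14, Sections 2.2–2.3] then give
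$$\mathbb E\sup_{\mathbf p}\Big|\sum_{j\le d}c_j\Big(\mathbf 1_{L_j}(Y_{N,j}(\mathbf p))-\mathbb P(Y_{N,j}(\mathbf p)\in L_j)\Big)\Big|\le Cs_d .$$

Define $S(x)=\sum_{j\le d}c_j\big(\mathbf 1_{L_j}(x_j)-\mathcal N(m_{ij},\sigma_{ij})(L_j)\big)$. We have shown that $S(Y_T^d)\le-s_d^2+O_P(s_d)$. Under component $i$, $S$ is centered with variance at most $s_d^2$. The event $\{S\ge-s_d^2/2\}$ thus has target probability at least $w_i-o(1)$ and output probability $o(1)$. By data processing, $\mathcal E_d\to\infty$. ∎

We apply the lemma three times. In a given coordinate, write $\mu_n$ and $V_n$ for the mean and variance of $Y_n(\mathbf p)$.

**Necessity of (HS).** Since $A_n\ge\phi_n$ and $V_0\ge b_0$, we have $V_N\ge P_T$. By (6) and $\inf_j\lambda_j/\sigma_j>0$,
$$V_N/\sigma\ge1+c\min\{1,\lambda/\gamma\}.$$
Choose $i_j$ with $\sigma_{i_jj}=\sigma_j$, and let $L_j=m_{i_jj}+[-\sqrt{\sigma_j},\sqrt{\sigma_j}]$. A Gaussian of given variance puts the most mass on $L_j$ when it is centered there. The probability inequality of Lemma B.4 therefore holds with $c_j=c\min\{1,\lambda_j/\gamma_j\}$. Statement 3 forces $\sum_jc_j^2<\infty$, which is (HS).

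**Shrinkage in the Tail.** Now $(r_j)\in\ell^2$, and we consider only large $j$. The ratios $x_n=b_{n+1}/b_n$ are bounded by some $\varrho<1$, uniformly in $j$ and $n$. Direct integration gives
$$\phi_n=x_n^{1/(2r)}\le Crx_n,\qquad\psi_n=\frac{b_{n+1}-\phi_nb_n}{1-2r}\le(1+4r)x_nb_n .$$
By (4), $|\mu_{n+1}|\le(\phi_n+\psi_n/b_n)\max\{|\mu_n|,\overline m\}$. Hence, for some $\varrho'<1$,
$$|\mu_N|\le\varrho'\,\overline m . \tag{21}$$

Put $\delta=\overline\sigma-\sigma$ and $\overline v_n=b_n+\delta$. Then $A_n\le x_n(\delta/\overline v_n+Cr)$ and $x_n\overline v_n\le\overline v_{n+1}$. If $V_n\le(1+Cr)\overline v_n$, then (6) gives
$$V_{n+1}\le b_{n+1}+\varrho^2\delta+C'r\,\overline v_{n+1}\le(1+C'r)\overline v_{n+1}.$$
Induction over the $N$ steps yields
$$V_N\le\overline\sigma-(1-\varrho^2)\delta+Cr\overline\sigma . \tag{22}$$

**Necessity of (FH).** Choose $i_j$ with $|m_{i_jj}|=\overline m_j$, and reflect the coordinate so that this mean is nonnegative. Take $L_j=[\overline m_j,\infty)$, which has probability $1/2$ under that component. By (21) and (22), the inequality of Lemma B.4 holds for large $j$ with $c_j=c\min\{1,\overline m_j/\sqrt{\overline\sigma_j}\}$. Thus $u_j:=r_j+\overline m_j/\sqrt{\overline\sigma_j}$ is square summable.

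Finally, choose $i_j$ with $\sigma_{i_jj}=\overline\sigma_j$, and take $L_j=[\sqrt{\overline\sigma_j},\infty)$. Let $\pi_0=\mathcal N(0,1)([1,\infty))$. This component gives $L_j$ probability at least $\pi_0-Cu_j$. By (21) and (22), $Y_{N,j}(\mathbf p)$ gives it probability at most $\pi_0-c\delta_j/\overline\sigma_j+Cu_j$. Lemma B.4 forces $(c\delta_j/\overline\sigma_j-2Cu_j)_+$ to be square summable, and hence so is $\delta_j/\overline\sigma_j$. In particular $\overline\sigma_j/\sigma_j\to1$. Together with $(u_j)\in\ell^2$, this proves (FH). ∎
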